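\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[2]{\mathrm{Prob}(#1 \mid #2)}
\newcommand{\realworld}{\omega^{\star}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\gain}{\mathrm{gain}}

\usepackage[most]{tcolorbox}
\newtcolorbox{reduction}{title={Reduction},colback=cyan!5!white}

\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}[coro]{Lemma}
\newtheorem{theo}[coro]{Theorem}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hspace*{\fill}QED\par\medskip}

\begin{document}
\title{Two Dichotomy Results for Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{Woj24},
a sender chooses which of some true facts to state,
in order to raise a receiver's probability for a goal event to a given threshold.
Grastien \cite{Gra25} repaired the original proof that the problem is \textsc{np-complete},
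and showed that it is in \textsc{p} for threshold $1$.
These results do not say which bodies of evidence are hard to argue from,
and so they leave open the question in Wojtowicz's title: when and why is persuasion hard?
We answer it for two broad kinds of restriction on the evidence,
with the prior and the threshold left arbitrary.

The answer depends on one small configuration.
A \emph{dilemma} is a world outside the goal that can be ruled out by either of two facts,
each of which also rules out a goal world that the other would spare.
Dilemmas are \emph{independent} if the facts of each rule out no world of the others.
The \emph{dilemma number} of an instance is the largest number of independent dilemmas in it.
Consider a class of instances that is specified by which facts rule out which worlds,
and that is closed under deleting worlds and facts.
\begin{enumerate}
\item
  Suppose that the class is also closed under replacing two facts by their conjunction,
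  or that it constrains only the worlds inside the goal, or only those outside.
  If its dilemma number is bounded, persuasion is in \textsc{p}.
  Otherwise it is \textsc{np-complete},
  and for each fixed $\varepsilon > 0$ it is \textsc{np-hard} to tell
  whether the best posterior is at least $1-\varepsilon$ or at most $\varepsilon$
  (Theorem~\ref{theo::closed}).
\item
  Suppose instead that the class is defined by forbidding one configuration, which may be arbitrary.
  Then the same criterion separates the easy classes from the hard ones,
  with quasi-polynomial time on the easy side (Theorem~\ref{theo::forbidden}).
\end{enumerate}
Both algorithms prepare a repertoire of plans without looking at the prior,
and then compute one minimum cut per plan.
For the second theorem, the repertoire has $n^{O(\log n)}$ plans,
where $n$ counts worlds and facts.
We show that $n^{\Omega(\log n)}$ plans can be necessary even for dilemma number $1$.
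We leave open whether a different method achieves polynomial time there.

Persuasion is a form of binary polynomial optimisation,
of unbounded degree and with prescribed signs.
The case in which every negative monomial is linear
is the selection problem of Rhys \cite{Rhy70} and Balinski \cite{Bal70},
and our algorithms reduce to it.
Other known tractable cases constrain the monomials regardless of their signs \cite{DD23,Bor26}.
Our tractable classes can contain every family of positive monomials,
so they are not of that kind.
The dichotomy for Boolean soft constraints \cite{CCJK06}
restricts the type of each term and lets terms be combined freely,
whereas we restrict how terms overlap,
as is done for constraint satisfaction with forbidden patterns \cite{CCCMS12}.
The closest relative of our polynomial algorithm
is the polynomial bound on the number of maximal independent sets
in graphs with no large induced matching \cite{BY89},
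which Yolov \cite{Yol16} extended to hypergraphs of bounded rank.
We assume no bound on the rank.
Ideas borrowed for individual proofs are credited where they are used.

\section{Notation and Problem Definition}

We follow the notation of \cite{Gra25}, except that we separate the evidence from the probabilities.

A \emph{scenario} is a triple $S = \tuple{\Omega,F,E}$.
Here $\Omega$ is a finite set of \emph{worlds},
$F$ is a finite family of subsets of $\Omega$ called \emph{facts} (repetitions are allowed),
and $E \subseteq \Omega$ is the \emph{goal}.
We write $n = |\Omega| + |F|$.
The worlds in $E$ are \emph{goal worlds} and the others are \emph{rival worlds}.
A fact $f$ \emph{excludes} a world $\omega$ if $\omega \notin f$.
We write $X(\omega)$ for the set of facts that exclude $\omega$,
and $X(Y) = \bigcup_{\omega \in Y} X(\omega)$ for a set $Y$ of worlds.

An \emph{observation} is a set $R \subseteq F$.
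It excludes $\omega$ if one of its facts does; otherwise $\omega$ \emph{survives} $R$.
The survivors form the set $\bigcap R$, with $\bigcap \emptyset = \Omega$.
We write $G(R)$ for the set of goal worlds excluded by $R$,
$B(R)$ for the set of rival worlds excluded by $R$,
and $G(f)$ for $G(\{f\})$.

A \emph{persuasion problem instance} (PPI) consists of a scenario,
a rational probability function $\pi$ on $\Omega$, and a rational threshold $\tau \in [0,1]$.
Some world $\realworld$ of positive probability, the real world, must belong to every fact.
Functions on worlds are extended to sets of worlds by summation.
A \emph{solution} is an observation $R$ with
\begin{displaymath}
  \prob{E}{R} = \frac{\pi(E \cap \bigcap R)}{\pi(\bigcap R)} \ge \tau.
\end{displaymath}

Let $\C$ be a class of scenarios, closed under renaming worlds and facts.
\textsc{Persuasion}$(\C)$ asks whether a PPI with its scenario in $\C$ has a solution.
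A solution can be checked in polynomial time.
We call the problem \emph{gap-hard} if, for every fixed $\varepsilon \in (0,1/2)$,
it is \textsc{np-hard} to distinguish the instances in which some $R$ has $\prob{E}{R} \ge 1-\varepsilon$
from those in which every $R$ has $\prob{E}{R} \le \varepsilon$.
A gap-hard problem is \textsc{np-complete} for each fixed threshold strictly between $0$ and $1$.

\paragraph{}
A \emph{sub-scenario} is obtained by deleting worlds and facts.
A class is \emph{hereditary} if it contains all sub-scenarios of its members.
To \emph{conjoin} two facts $f$ and $f'$ is to replace both by the single fact $f \cap f'$,
which excludes every world that either of them excluded.
A class is \emph{closed under conjunction} if this operation never leads out of it.

The \emph{rival side} of a scenario is obtained by deleting all its goal worlds,
and the \emph{goal side} by deleting all its rival worlds.
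A class $\C$ is \emph{one-sided} if it consists exactly of the scenarios whose rival side is in $\C$,
or exactly of those whose goal side is in $\C$.

\begin{defi}
  A \emph{dilemma} is a tuple $\tuple{g,f,b,f',g'}$ of a rival world $b$,
  goal worlds $g,g'$ and facts $f,f'$ such that
  $f$ excludes $b$ and $g$ but not $g'$,
  and $f'$ excludes $b$ and $g'$ but not $g$.

  A fact \emph{touches} a dilemma if it excludes one of its three worlds.
  Two dilemmas are \emph{independent} if no fact of either touches the other.
  The \emph{dilemma number} of a scenario is the largest size of a set of pairwise independent dilemmas.
\end{defi}

Independent dilemmas share no world and no fact.
Let $\Delta_k$ be the scenario with $3k$ worlds and $2k$ facts that consists of $k$ independent dilemmas.
A scenario has dilemma number at least $k$ iff it has $\Delta_k$ as a sub-scenario.

\section{Persuasion with Few Dilemmas}

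\subsection{Plans}

The sender has to decide which rival worlds to exclude, and which fact to use against each of them.
Once the second decision is made, the first one is easy.

\begin{defi}
  A \emph{plan} is a partial function $\sigma$ from rival worlds to facts
  such that $\sigma(b)$ excludes $b$.
  It \emph{serves} an observation $R$ if, for every $b \in B(R)$,
  $\sigma(b)$ is defined and $G(\sigma(b)) \subseteq G(R)$.
  A \emph{repertoire} is a set of plans such that every observation is served by one of them.
\end{defi}

\begin{lemma}\label{lemma::plans}
  Given a PPI and a repertoire for its scenario,
  we can decide whether the PPI has a solution, and find one if so,
  in time polynomial in the size of the PPI and the number of plans.
\end{lemma}

\begin{proof}
  Put $w(g) = (1-\tau)\pi(g)$ for goal worlds and $w(b) = \tau\pi(b)$ for rival worlds,
  and let
  \begin{displaymath}
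    \gain(R) = w(B(R)) - w(G(R)).
  \end{displaymath}
  An observation $R$ is a solution iff its surviving goal worlds weigh at least as much under $w$
  as its surviving rival worlds,
  that is, iff $\gain(R) \ge w(\Omega \setminus E) - w(E)$.
  It is therefore enough to maximise the gain.

  For a plan $\sigma$ and a subset $J$ of its domain, let $v_\sigma(J) = w(J) - w(G(\sigma(J)))$.
  Maximising $v_\sigma$ is the selection problem of \cite{Rhy70,Bal70}, which is solved as follows.
  For each $b$ in the domain, draw an arc of capacity $w(b)$ from a source to $b$,
  and arcs of infinite capacity from $b$ to the worlds of $G(\sigma(b))$.
  For each goal world $g$, draw an arc of capacity $w(g)$ from $g$ to a sink.
  Among the cuts whose source side has $J$ as its set of rival worlds,
  the cheapest has capacity $w(\mathrm{dom}\,\sigma) - v_\sigma(J)$.
  So a minimum cut maximises $v_\sigma$.

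  Choose $\sigma$ in the repertoire and $J$ so that $v_\sigma(J)$ is as large as possible.
  The observation $\sigma(J)$ excludes all of $J$, so $\gain(\sigma(J)) \ge v_\sigma(J)$.
  Any observation $R$ is served by some plan $\sigma'$ of the repertoire,
  and then $\gain(R) \le v_{\sigma'}(B(R)) \le v_\sigma(J)$.
  Hence $\sigma(J)$ has maximum gain.
\end{proof}

This proof works for any non-negative weights $w$.
The algorithms below therefore also maximise multilinear polynomials over $\{0,1\}^F$.
A variable is $1$ when its fact is withheld, and world $\omega$ is the monomial on $X(\omega)$,
with a positive sign for a goal world and a negative sign for a rival world.

\subsection{A quasi-polynomial repertoire}

We branch on a fact that occurs frequently, as in \cite{FK96,GL20}.
We measure progress by counting small configurations, as in \cite{PPR21}.

\begin{lemma}\label{lemma::heavy}
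  If a scenario has $m \ge 1$ dilemmas and dilemma number at most $d$,
  then some fact touches at least $m/(4d)$ dilemmas.
\end{lemma}

\begin{proof}
  Join two distinct dilemmas by an edge when they are not independent.
  This graph has no independent set of size $d+1$,
  so by Tur\'an's theorem its average degree is at least $m/d - 1$.
  Counting the pairs with $D = D'$,
  there are thus at least $m^2/d$ ordered pairs $(D,D')$ of dilemmas that are not independent.
  By symmetry, a fact of $D$ touches $D'$ in at least half of these pairs.
  So for some $D$, the two facts of $D$ together touch at least $m/(2d)$ dilemmas,
  and one of them touches at least $m/(4d)$.
\end{proof}

\begin{coro}\label{coro::quasi}
  Let $d \ge 1$.
  For a scenario of dilemma number at most $d$, a repertoire can be computed in time $n^{O(d \log n)}$.
\end{coro}

\begin{proof}
  We build a binary tree.
  Each node has a set $R_0$ of stated facts and a disjoint set $F_0$ of withheld facts,
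  both empty at the root.
  Its \emph{residual scenario} is the sub-scenario formed by the facts outside $R_0 \cup F_0$
  and the worlds that survive $R_0$.
  If the residual scenario has no dilemma, the node is a leaf.
  Otherwise we pick a residual fact that touches the most residual dilemmas.
  One child states this fact and the other withholds it.

  The root has at most $n^5$ dilemmas, and every dilemma of a child is a dilemma of its parent.
  Stating a fact removes all the dilemmas that it touches.
  By Lemma~\ref{lemma::heavy}, this multiplies their number by at most $1 - 1/(4d)$.
  A path from the root therefore has at most $\ell = \lfloor 20 d \ln n \rfloor + 1$ stating steps,
  among at most $|F|$ steps in total.
  A leaf is determined by the positions of these steps, so there are at most $(n+1)^\ell$ leaves.

  We define one plan $\sigma$ per leaf.
  If $b \in B(R_0)$, let $\sigma(b)$ be a fact of $R_0$ that excludes $b$.
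  For any other rival world $b$, consider the sets $G(f) \setminus G(R_0)$,
  where $f$ ranges over the residual facts that exclude $b$.
  These sets are nested, since two incomparable ones would give a residual dilemma.
  If there is any such $f$, let $\sigma(b)$ be one whose set is smallest.

  Let $R$ be an observation, and take the leaf with $R_0 \subseteq R$ and $F_0 \cap R = \emptyset$.
  If $b \in B(R_0)$, then $\sigma(b) \in R$.
  Any other $b \in B(R)$ is excluded by a residual fact $f \in R$,
  and then $G(\sigma(b)) \subseteq G(R_0) \cup G(f) \subseteq G(R)$.
  So $\sigma$ serves $R$.
\end{proof}

\subsection{A matching lower bound}

The logarithm in the exponent cannot be removed.
We show this with partitions of the edges of a graph into bicliques (complete bipartite subgraphs).
Reading such a partition as a family of partial sign vectors is an idea of \cite{AHHM21}.

\begin{lemma}\label{lemma::biclique}
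  Let $\Gamma$ be a graph of chromatic number $\chi$ whose edges are partitioned into $m \ge 1$ bicliques.
  There is a scenario with $n = 5m$ and dilemma number $1$
  in which every repertoire has at least $\chi$ plans.
\end{lemma}

\begin{proof}
  Label the two parts of each biclique $+$ and $-$.
  For a vertex $x$, let $x_j$ be the label of its part in biclique $j$,
  and leave $x_j$ undefined if $x$ is not in that biclique.

  Fix $i \ne j$, and consider the pairs $(x_i,x_j)$ over the vertices for which both entries are defined.
  Opposite pairs $(s,t)$ and $(-s,-t)$ cannot both occur, as some edge would then lie in both bicliques.
  So at most one of $(+,+)$ and $(-,-)$ occurs, and at most one of $(+,-)$ and $(-,+)$.
  It follows that one of the two coordinates is constant.
  We can thus orient each pair of indices, say as $i \to j$, and choose a sign $s_{ij}$, so that
  \begin{equation}\label{eq::forced}
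    x_i = s_{ij} \quad \text{whenever } i \to j \text{ and both } x_i \text{ and } x_j \text{ are defined.}
  \end{equation}

  For each $j$, the scenario has a rival world $b_j$, goal worlds $g_j^+,g_j^-$ and facts $f_j^+,f_j^-$.
  The fact $f_j^s$ excludes exactly $b_j$, $g_j^s$, and the worlds $g_i^{s_{ij}}$ with $i \to j$.
  Up to reversal, the only dilemmas are $D_j = \tuple{g_j^+,f_j^+,b_j,f_j^-,g_j^-}$.
  If $i \to j$, then $f_j^+$ touches $D_i$.
  So the dilemma number is $1$.

  For a vertex $x$, let $R_x = \{ f_j^{x_j} \mid x_j \text{ is defined} \}$.
  If $x_i$ is defined, then $R_x$ excludes $b_i$,
  and by (\ref{eq::forced}) it does not exclude $g_i^{-x_i}$.
  A plan that serves $R_x$ must therefore map $b_i$ to $f_i^{x_i}$.
  Adjacent vertices $x$ and $y$ have $x_i = -y_i$ for some $i$, so no plan serves both $R_x$ and $R_y$.
  Assigning to each $x$ a plan that serves $R_x$ is thus a proper colouring of $\Gamma$.
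\end{proof}

\begin{coro}\label{coro::lower}
  For infinitely many $n$, there is a scenario of dilemma number $1$
  in which every repertoire has $n^{\Omega(\log n)}$ plans.
\end{coro}

\begin{proof}
  Improving on \cite{BBGJK21}, Pabbaraju \cite[Theorem~3]{Pab26} proves that, for infinitely many $t$,
  some graph has chromatic number $2^{\Omega(t^2)}$ and a partition of its edges into $2^{O(t)}$ bicliques.
  Apply Lemma~\ref{lemma::biclique} to these graphs.
\end{proof}

\subsection{A polynomial repertoire}

Hereditary classes that are one-sided or closed under conjunction escape this lower bound.
If such a class avoids many independent dilemmas,
it must also avoid the parts from which they could be assembled.

\begin{defi}
  Within a set $Y$ of worlds, a fact is \emph{private} to $\omega \in Y$
  if it excludes $\omega$ and no other world of $Y$.
  For $k \ge 1$, a \emph{$k$-kit} is a set of $k$ goal worlds and $k$ rival worlds
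  within which each goal world has at least one private fact and each rival world has at least two.
\end{defi}

\begin{lemma}\label{lemma::nokit}
  Let $\C$ be a hereditary class that is one-sided or closed under conjunction.
  If all its scenarios have dilemma number at most $d$, then none of them has a $(2d+2)$-kit.
\end{lemma}

\begin{proof}
  Suppose that one does.
  Keep $d+1$ rival worlds of the kit with two private facts each,
  and all $2d+2$ goal worlds of the kit with one private fact each.
  Delete everything else.
  The result is in $\C$.
  It is the disjoint union of the rival side of $\Delta_{d+1}$ and the goal side of $\Delta_{d+1}$,
  so both of these sides are in $\C$.

  If $\C$ is one-sided, it follows that $\Delta_{d+1} \in \C$.
  If $\C$ is closed under conjunction, we reach the same conclusion
  by conjoining the $2d+2$ facts of one side with those of the other, in pairs.
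  This contradicts the bound on the dilemma number.
\end{proof}

We now construct a repertoire of size $n^{O(k)}$ for a scenario with no $k$-kit.
For an observation $R$, let $E_R = E \setminus G(R)$ be the set of its surviving goal worlds.
For a set $Y$ of worlds, let $U_R(Y) = X(Y) \setminus R$.
We say that $Y$ is \emph{complete} for $R$ if $X(E_R) \subseteq U_R(Y)$.
In that case, stating every fact outside $U_R(Y)$ excludes no world of $E_R$. Hence
\begin{equation}\label{eq::complete}
  \text{if $Y$ is complete for $R$, then } T = F \setminus U_R(Y)
  \text{ satisfies } R \subseteq T \text{ and } G(T) = G(R).
\end{equation}

\begin{lemma}\label{lemma::exchange}
  In a scenario with no $k$-kit, let $R$ be an observation and $B'$ a set of rival worlds.
  There is a set $Y \subseteq E_R \cup B'$, with at most $k$ goal worlds and at most $k$ rival worlds,
  such that at least one of the following holds:
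  \begin{itemize}
  \item[(i)] $Y$ is complete for $R$;
  \item[(ii)] every $b \in B'$ is excluded by at most one fact outside $R \cup U_R(Y)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Among the sets $Y \subseteq E_R \cup B'$ within these size bounds, choose one that maximises $|U_R(Y)|$.
  Suppose that both (i) and (ii) fail.
  Then some $g \in E_R$ is excluded by a fact outside $R \cup U_R(Y)$,
  and some $b \in B'$ is excluded by two such facts.

  The set $Y$ has exactly $k$ worlds of each kind, as otherwise we could add $g$ or $b$.
  If a goal world of $Y$ had no private fact,
  replacing it by $g$ would remove nothing from $U_R(Y)$ and add at least one fact.
  If a rival world of $Y$ had at most one private fact,
  replacing it by $b$ would remove at most one fact and add at least two.
  Both exchanges contradict maximality.
  So $Y$ is a $k$-kit, which is impossible.
\end{proof}

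The next lemma deals with rival worlds that must all be excluded.

\begin{lemma}\label{lemma::list}
  In a scenario with no $k$-kit, let $B_1$ be a set of rival worlds.
  In time $n^{O(k)}$ we can compute a list $\mathcal{T}(B_1)$ of observations, each excluding all of $B_1$,
  with the following property.
  For every observation $R$ that excludes all of $B_1$,
  some $T \in \mathcal{T}(B_1)$ satisfies $G(T) \subseteq G(R)$.
\end{lemma}

\begin{proof}
  For each set $Y$ of at most $4k$ worlds and each set $P$ of at most $2k$ facts,
  let $W = X(Y) \setminus P$ and form the two observations
  \begin{displaymath}
    T_1 = F \setminus W, \qquad
    T_2 = P \cup \{ f \mid X(b) \setminus W = \{f\} \text{ for some } b \in B_1 \}.
  \end{displaymath}
  The list consists of those that exclude all of $B_1$.

  Let $R$ exclude all of $B_1$.
  We may assume that $R$ is inclusion-minimal with this property,
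  since removing facts can only shrink $G(R)$.
  Let $B'$ be the set of worlds of $B_1$ that are excluded by exactly one fact of $R$.
  By minimality, every fact of $R$ excludes a world of $B'$.

  Call $Y \subseteq E_R \cup B'$ \emph{small} if it has at most $2k$ worlds of each kind.
  For a small $Y$, the set $P = X(Y) \cap R$ has at most $2k$ facts.
  So the algorithm tries this pair $(Y,P)$, and for this pair $W = U_R(Y)$.
  If some small set is complete for $R$, the corresponding $T_1$ is as required, by (\ref{eq::complete}).
  Assume from now on that no small set is complete.
  We construct, in three steps, a small set for which $T_2 = R$.

  \begin{enumerate}
  \item
    Apply Lemma~\ref{lemma::exchange} to $R$ and $B'$.
    The resulting set $Y_1$ is small, so it satisfies (ii).
    For $b \in B'$, let $L(b) = X(b) \setminus U_R(Y_1)$.
    This set consists of one fact of $R$ and at most one other fact.
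  \item
    Let $Z \subseteq E_R$ be inclusion-minimal such that $Y_1 \cup Z$ is complete for $R$.
    It exists because $Y_1 \cup E_R$ is complete.
    As $Y_1 \cup Z$ is not small, we have $|Z| > k$.
    By minimality, each $z \in Z$ is excluded by a fact $f_z \notin R$
    that excludes no world of $Y_1 \cup (Z \setminus \{z\})$.
    Let $Y_2$ consist of any $k$ worlds of $Z$.
  \item
    Call $b \in B'$ \emph{open} if $|L(b)| = 2$ and $L(b) \cap X(Y_2) = \emptyset$.
    Let $Y_3$ be an inclusion-maximal set of open worlds whose sets $L(b)$ are pairwise disjoint.
  \end{enumerate}

  We claim that $|Y_3| < k$.
  A fact outside $U_R(Y_1)$ excludes $b \in B'$ iff it belongs to $L(b)$.
  Hence, within $Y_2 \cup Y_3$, both facts of $L(b)$ are private to $b$, for each $b \in Y_3$.
  For each $z \in Y_2$, the fact $f_z$ is private to $z$ within $Y_2 \cup Y_3$:
  it excludes no other world of $Y_2$,
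  and if it excluded some $b \in Y_3$ it would lie in the empty set $L(b) \cap X(Y_2)$.
  So any $k$ worlds of $Y_3$ would form a $k$-kit with $Y_2$.
  This proves the claim.

  Thus $Y = Y_1 \cup Y_2 \cup Y_3$ is small.
  Take $P = X(Y) \cap R$ and $W = U_R(Y)$.
  For each $b \in B_1$, the set $X(b) \setminus W$ contains a fact of $R$,
  because $R$ excludes $b$ and is disjoint from $W$.
  As $P \subseteq R$ too, we get $T_2 \subseteq R$.

  Conversely, let $f \in R \setminus P$, and take $b \in B'$ with $X(b) \cap R = \{f\}$.
  Suppose that $X(b) \setminus W$ contains a second fact $f'$.
  Then $f \notin X(Y)$ since $f \in R \setminus P$,
  and $f' \notin X(Y)$ since $f' \notin R \cup W$.
  So $L(b) = \{f,f'\}$, and this set is disjoint from $X(Y_2)$ and from $X(Y_3)$.
  The world $b$ is then open, lies outside $Y_3$, and could be added to $Y_3$, a contradiction.
  Hence $X(b) \setminus W = \{f\}$, and $f \in T_2$.
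  We conclude that $T_2 = R$.
\end{proof}

\begin{coro}\label{coro::poly}
  For a scenario with no $k$-kit, a repertoire can be computed in time $n^{O(k)}$.
\end{coro}

\begin{proof}
  For each set $Y$ of at most $2k$ worlds, let $W = X(Y)$,
  and let $B_1$ be the set of rival worlds $b$ with $|X(b) \setminus W| \ge 2$.
  We output the following plans.
  \begin{itemize}
  \item
    One plan maps each $b \in B(F \setminus W)$ to a fact of $F \setminus W$ that excludes it.
  \item
    For each $T \in \mathcal{T}(B_1)$, one plan maps each $b \in B_1$ to a fact of $T$ that excludes it,
    and maps each rival world $b$ with $X(b) \setminus W = \{f\}$ to $f$.
  \end{itemize}

  Let $R$ be an observation.
  Apply Lemma~\ref{lemma::exchange} with $B'$ the set of rival worlds that survive $R$.
  All worlds of the resulting set $Y$ survive $R$, so $U_R(Y) = X(Y) = W$.
  In case (i), the first plan serves $R$, by (\ref{eq::complete}).

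  In case (ii), no world of $B_1$ survives $R$.
  Lemma~\ref{lemma::list} then gives $T \in \mathcal{T}(B_1)$ with $G(T) \subseteq G(R)$.
  Let $\sigma$ be the plan built from $T$, and let $b \in B(R)$.
  If $b \in B_1$, then $G(\sigma(b)) \subseteq G(T) \subseteq G(R)$.
  Otherwise $X(b) \setminus W$ has at most one element,
  and it contains a fact of $R$ because $W \cap R = \emptyset$.
  That fact is $\sigma(b)$.
  So $\sigma$ serves $R$.
\end{proof}

\section{Complexity of Restricted Persuasion}

It remains to prove hardness when the dilemma number is unbounded.
We need reductions whose scenarios are simple enough to lie in every class concerned.

\subsection{Independent Set}

Let $\alpha(\Gamma)$ be the largest number of pairwise non-adjacent vertices of a graph $\Gamma$.
We use the following form of the hardness of approximating \textsc{Independent Set} \cite{FGLSS96,AS98}.
For every fixed integer $q \ge 2$, given a graph $\Gamma$ and an integer $s \ge 1$,
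it is \textsc{np-hard} to distinguish $\alpha(\Gamma) \ge q^2 s$ from $\alpha(\Gamma) \le s$.
We may assume that $\Gamma$ has no isolated vertex,
since adding a vertex adjacent to all the others leaves $\alpha(\Gamma)$ unchanged.

\subsection{Reduction}

The reduction has a goal world for each vertex and a heavy rival world for each edge.
The sender must exclude the world of every edge,
and can do so only by giving up one of its endpoints.
The real world is a further rival world, whose weight sets the scale of the odds.

There are two versions, which differ in their facts.
In the first, each world is excluded by few facts.
In the second, each fact excludes few worlds.
Both are defined in Fig.~\ref{fig::reduction}.

\begin{figure}[ht]
\begin{reduction}
Let $\Gamma$ have vertex set $V$ and edge set $A$, and let $q$ and $s$ be as above.
\begin{itemize}
\item The goal worlds are $g_v$ for $v \in V$.
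  The rival worlds are $\realworld$ and $b_e$ for $e \in A$.
\item The prior is proportional to the weights
  $1$ for each $g_v$, $q|V|$ for each $b_e$, and $qs$ for $\realworld$.
\item Scenario $S_1(\Gamma)$ has a fact $f_v$ for each $v \in V$.
  It excludes exactly $g_v$ and the worlds $b_e$ with $v \in e$.
\item Scenario $S_2(\Gamma)$ has a fact $f_{v,e}$ for each $e \in A$ and $v \in e$.
  It excludes exactly $g_v$ and $b_e$.
\end{itemize}
\end{reduction}
\caption{Two reductions from \textsc{Independent Set} to \textsc{Persuasion}.}
\label{fig::reduction}
\end{figure}

\subsection{Properties of the reduction}

\begin{lemma}\label{lemma::gap}
  If $\C$ contains all the scenarios $S_1(\Gamma)$, or all the scenarios $S_2(\Gamma)$,
  then \textsc{Persuasion}$(\C)$ is gap-hard.
\end{lemma}

\begin{proof}
  Fix $\varepsilon$ and let $q = \lceil 1/\varepsilon \rceil$.
  The following argument applies to both versions.
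  Let $o(R)$ be the weight of the goal worlds that survive $R$,
  divided by the weight of the rival worlds that survive $R$.
  Then $\prob{E}{R} = o(R)/(1+o(R))$.

  Suppose that $I$ is an independent set of size at least $q^2 s$.
  Let $R$ consist of all the facts indexed by vertices outside $I$.
  The survivors are $\realworld$ and the worlds $g_v$ with $v \in I$.
  So $o(R) \ge q$, and $\prob{E}{R} \ge q/(q+1) \ge 1-\varepsilon$.

  Suppose now that $\alpha(\Gamma) \le s$, and let $R$ be any observation.
  If some $b_e$ survives, then $o(R) \le |V|/(q|V|) = 1/q$.
  Otherwise each edge has an endpoint whose goal world is excluded.
  The surviving goal worlds then correspond to an independent set, so $o(R) \le s/(qs) = 1/q$.
  In both cases $\prob{E}{R} \le 1/(q+1) \le \varepsilon$.
\end{proof}

\begin{coro}\label{coro::hard}
  Let $\C$ be a hereditary class that is one-sided or closed under conjunction.
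  If the dilemma number is unbounded on $\C$, then \textsc{Persuasion}$(\C)$ is gap-hard.
\end{coro}

\begin{proof}
  The class contains every $\Delta_k$.
  Given $\Gamma$, start from $\Delta_{|A|+1}$.
  Of its last dilemma, keep only the rival world, and call it $\realworld$.
  Index the other dilemmas by the edges $e = \{u,v\}$,
  and write them $\tuple{g_{u,e},f_{u,e},b_e,f_{v,e},g_{v,e}}$.
  The resulting scenario $S$ is in $\C$.

  The rival side of $S_2(\Gamma)$ is the rival side of $S$.
  The goal side of $S_1(\Gamma)$ is obtained from $S$
  by keeping only one world $g_{v,e}$ and its fact $f_{v,e}$ for each vertex $v$.
  So a one-sided $\C$ contains every $S_2(\Gamma)$ or every $S_1(\Gamma)$.

  If $\C$ is closed under conjunction, then for each vertex $v$ we conjoin all the facts $f_{v,e}$ of $S$
  and delete all but one of the worlds $g_{v,e}$.
  This yields $S_1(\Gamma)$.
  In every case Lemma~\ref{lemma::gap} applies.
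\end{proof}

For classes with a forbidden sub-scenario, we use two conditions on a scenario:
\begin{itemize}
\item[(a)] each goal world is excluded by at most one fact, and each rival world by at most two;
\item[(b)] each fact excludes at most one goal world and at most one rival world.
\end{itemize}
Both conditions pass to sub-scenarios.
Every $S_1(\Gamma)$ satisfies (a), and every $S_2(\Gamma)$ satisfies (b).

\begin{lemma}\label{lemma::pattern}
  A scenario satisfies both (a) and (b) iff it is a sub-scenario of some $\Delta_k$.
\end{lemma}

\begin{proof}
  Each $\Delta_k$ satisfies both conditions.
  Conversely, assume that both hold.
  Join each fact to the worlds that it excludes, and consider a connected component of this graph.

  Suppose that the component contains a rival world $b$.
  By (a), at most two facts exclude $b$.
  By (b), these facts exclude no other rival world, and at most one goal world each.
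  By (a), each of those goal worlds is excluded by a single fact.
  So the component is a sub-scenario of $\Delta_1$.

  A component with no rival world is a single fact, a single goal world,
  or a fact together with the goal world that it excludes.
  It is again a sub-scenario of $\Delta_1$.
  We conclude by placing each component in its own copy of $\Delta_1$.
\end{proof}

\subsection{The dichotomies}

\begin{theo}\label{theo::closed}
  Let $\C$ be a hereditary class of scenarios that is one-sided or closed under conjunction.
  If the dilemma number is at most $d$ on $\C$, then \textsc{Persuasion}$(\C)$ is in \textsc{p},
  and is solved by $n^{O(d+1)}$ minimum cut computations.
  If the dilemma number is unbounded on $\C$,
  then \textsc{Persuasion}$(\C)$ is \textsc{np-complete} and gap-hard.
\end{theo}

\begin{proof}
  The first part follows from Lemma~\ref{lemma::nokit}, Corollary~\ref{coro::poly} and Lemma~\ref{lemma::plans}.
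  The second part is Corollary~\ref{coro::hard}.
\end{proof}

\begin{theo}\label{theo::forbidden}
  Let $H$ be a fixed scenario, and let $\C$ be the class of scenarios that do not have $H$ as a sub-scenario.
  If $H$ is a sub-scenario of some $\Delta_k$, then the dilemma number is bounded on $\C$,
  and \textsc{Persuasion}$(\C)$ is solvable in time $n^{O(\log n)}$ times a polynomial in the size of the PPI.
  Otherwise the dilemma number is unbounded on $\C$,
  and \textsc{Persuasion}$(\C)$ is \textsc{np-complete} and gap-hard.
\end{theo}

\begin{proof}
  If $H$ is a sub-scenario of $\Delta_k$, every scenario of $\C$ has dilemma number less than $k$.
  We apply Corollary~\ref{coro::quasi} and Lemma~\ref{lemma::plans}.

  Otherwise $\C$ contains every $\Delta_k$, and by Lemma~\ref{lemma::pattern}, $H$ violates (a) or (b).
  In the first case $\C$ contains every $S_1(\Gamma)$, and in the second it contains every $S_2(\Gamma)$.
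  We apply Lemma~\ref{lemma::gap}.
\end{proof}

Some assumption beyond heredity is needed in these theorems, unless \textsc{p = np}.
The sub-scenarios of the $\Delta_k$ form a hereditary class of unbounded dilemma number,
and on this class the gain can be maximised one component at a time.

\end{document}
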